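# Distributed Decision-Making with No Communication: The Price of Uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $n$ agents must know about $n$ in order to profit from looking at their own inputs, in the two-bin *load balancing* problem of Papadimitriou and Yannakakis with no communication. Inputs are independent and uniform in $[0,1]$, each bin has capacity $\delta$, and all agents follow the same, possibly randomized, rule. Georgiades, Mavronicolas and Spirakis argued, from two small instances, that improving on the fair coin requires giving up *uniformity,* that is, independence of $n$. We prove a strong form of this claim. For every fixed $\delta$, a rule that differs from the coin on a positive-measure set of inputs below $\delta$ is strictly worse than the coin for infinitely many $n$.

We then quantify the trade-off when the agents know only that $|n-N|\le L$, in the overloaded case where $\delta\le\gamma N$ for a fixed $\gamma<1/4$. The relative advantage over the coin that they can guarantee has a sharp threshold at $L=\kappa\sqrt N$, for an explicit $\kappa$ that tends to one if $\delta=o(N)$. For $C\sqrt N\le L\le cN$, the advantage is at most $(L/N)^{\Omega(L^2/N)}$. We construct a rule that matches this bound, up to the constant in the exponent, whenever $\delta$ is at most a fixed power of $N/L$. This includes every fixed capacity.

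## 1 Introduction

In the load balancing problem of Papadimitriou and Yannakakis [7], each agent receives a private random *input* and drops it into one of two *bins.* The agents *win* if neither bin overflows. Papadimitriou and Yannakakis used the case of three agents to measure the value of information in a distributed system, by comparing the winning probabilities attainable under different communication patterns.

Georgiades, Mavronicolas and Spirakis [2] considered $n$ agents, bins of capacity $\delta$, and no communication. Taking the parameters of all agents to be equal, they identified the fair coin as the best *oblivious* algorithm, one that ignores the input. The coin is *uniform,* since it does not depend on $n$. For *non-oblivious* algorithms, they computed the best thresholds for $(n,\delta)=(3,1)$ and $(4,4/3)$, found them to differ, and inferred a trade-off between performance and uniformity. Their computation leaves open whether a single rule could beat the coin for every $n$ without being optimal for each. It also leaves open how accurately $n$ must be known. We know of no later work on these questions.

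In this work, we address both questions for arbitrary measurable rules common to all agents. Our bounds on the guaranteed advantage also hold for agents with individual rules, if an adversary selects the participants from an infinite population (Proposition 1).

We first consider uniform algorithms. If the number of agents is geometric and the capacity is exponential, then the coin is the unique optimal rule, whatever the input distribution (Theorem 1). The harder case is that of a known capacity, to which the rule may be tailored. For uniform inputs, we show that every rule that differs from the coin on inputs that fit in a bin loses to it for infinitely many $n$ (Theorem 2).

We next turn to agents who know that $|n-N|\le L$. Here we assume that $\delta\le\gamma N$ for a fixed $\gamma<1/4$; every fixed capacity satisfies this once $N$ is large. Winning is then unlikely, and we compare rules by the ratio of their winning probabilities. This ratio is unchanged by conditioning on the existence of a feasible assignment. We find a sharp threshold in $L$ (Theorem 3). For example, with a fixed capacity and $N\to\infty$, exact knowledge of $n$ is worth a factor of about $1.496$ over the coin. Knowledge within $0.99\sqrt N$ is still worth a constant factor, while knowledge within $\sqrt N$ is worth only a factor of $1+o(1)$.

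For $C\sqrt N\le L\le cN$, a rule that never loses to the coin in the window has relative advantage at most $(L/N)^{cL^2/N}$ at every point of it (Theorem 4). This is optimal up to the constant in the exponent when $\delta$ is at most a fixed power of $N/L$ (Theorem 5). The matching rule imitates, through its moments, an input of negative size. We do not treat the borderline case $\delta/N\to1/4$. If $\delta/N$ is bounded below by a constant exceeding $1/4$, the coin already wins with probability $1-e^{-\Omega(N)}$ at $n=N$.

Our main tool is an averaging inequality over the number of agents (Proposition 2). It combines two known ideas. A Poisson population makes the two bins independent (see, e.g., [6]), and a *harmonic renewal measure* [3] has an asymptotic density that does not depend on the step distribution. The proof of Theorem 1 adapts the principle that symmetrization makes a random walk more recurrent (cf. [1]). The threshold in Theorem 3 is a reweighted version of the load-equalizing threshold of Harchol-Balter, Crovella and Murta [4].

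## 2 Framework and Preliminaries

Throughout, fix $0<\gamma<1/4$. Denote by $c$ and $C$ small and large positive constants, which may change from line to line. They depend only on $\gamma$ unless stated otherwise. Write $x_+=\max\{x,0\}$, and let $\psi(t)=e^{-t}$ for $t\ge0$ and $\psi(t)=0$ for $t<0$.

### 2.1 Model and Problem Definition

Each of $n$ *players* receives an independent input, uniform in $[0,1]$. A *rule* is a measurable function $f:[0,1]\to[-1,1]$. A player with input $x$ chooses bin $0$ with probability $(1+f(x))/2$, and bin $1$ otherwise, using private randomness. The *coin* is the rule $f=0$.

Denote by $S_0$ and $S_1$ the loads of the bins. For a capacity $\delta>0$, set
$$W_f(n,\delta)=\mathbf{Pr}(S_0\le\delta\text{ and }S_1\le\delta),\qquad R_f(n)=\frac{W_f(n,\delta)}{W_0(n,\delta)} .$$
Exchanging the bins shows that $W_f=W_{-f}$. For an integer $N$ and $0\le L<N$, the *guaranteed advantage* is
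$$\mathsf{Adv}(N,L,\delta)=\sup_f\ \min_{|n-N|\le L}R_f(n)-1\ \ge 0 .$$

A common rule is a real restriction if the participants are known in advance. For $n=2$ and $\delta=1$, assigning one player to each bin always wins, while the coin wins with probability $3/4$. The restriction loses nothing if the participants are chosen adversarially.

**Proposition 1.** *For any rules $f_1,f_2,\ldots$ of an infinite population, there is a rule $f$ such that, for all $n$ and $\delta$, the infimum of the winning probability over all sets of $n$ players is at most $W_f(n,\delta)$.*

*Proof.* Pass to a subsequence that converges weakly in $L^2$ to a rule $f$. The winning probability of $n$ players is a finite sum of integrals of fixed bounded functions against tensor products of the functions $(1\pm f_i)/2$. Tensor products of bounded, weakly convergent sequences converge weakly. Hence, the winning probability of $n$ consecutive members of the subsequence tends to $W_f(n,\delta)$. ∎

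### 2.2 Analytic Preliminaries

We use the classical inequality of Bernstein on the growth of a polynomial $P$ of degree at most $d$:
$$|P(w)|\le(1+2|w|/\varrho)^d\max_{[-\varrho,\varrho]}|P|\qquad(w\in\mathbb C,\ \varrho>0).\tag{1}$$
The next lemma is also classical (see [5]).

**Lemma 1.** *Let $\alpha>0$. If $k$ is integrable and $\int_0^1k(x)e^{-sx}dx=O(e^{-\alpha s})$ as $s\to\infty$, then $k=0$ almost everywhere on $[0,\min\{\alpha,1\}]$.*

*Proof.* For $0<t<\min\{\alpha,1\}$,
$$\int_0^1k(x)\big(1-\exp(-e^{s(t-x)})\big)dx=\sum_{j\ge1}\frac{(-1)^{j-1}e^{jst}}{j!}\int_0^1k(x)e^{-jsx}dx .$$
As $s\to\infty$, the left side tends to $\int_0^tk$ and the right side tends to zero. ∎

We need Stone's renewal theorem [8] with constants that are uniform in the step distribution (cf. [9]), so we include a proof.

**Lemma 2.** *Let $v$ be a probability density on $[0,\infty)$ with $v(y)\le Ke^{-y/2}$ and mean $\mu_v$, and let $U=\sum_{k\ge0}v^{*k}$. Then, for real $\xi$ and $t\ge 0$, with constants depending only on $K$,*
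$$\Big|\int e^{i\xi y}v(y)dy\Big|\le1-c\min\{\xi^2,1\},\tag{2}$$
$$(\psi*U)(t)=\frac1{\mu_v}+O(e^{-ct}),\qquad t\sum_{k\ge1}\frac{v^{*k}(t)}k=1+O(e^{-ct}).\tag{3}$$

*Proof.* Choose $y_0=y_0(K)$ with $\int_{y_0}^\infty v\le1/4$. For $\xi\neq 0$ and any $\theta$, the points $y\in[0,y_0]$ at which $\xi y-\theta$ is within $\varepsilon\min\{|\xi|,1\}$ of $2\pi\mathbb Z$ have total length at most $(y_0+4)\varepsilon$. For a small constant $\varepsilon$, they have $v$-mass at most $1/4$. Thus $\int(1-\cos(\xi y-\theta))v(y)dy\ge c\min\{\xi^2,1\}$, which proves (2).

The last sum in (3), multiplied by $t$, equals $((yv)*U)(t)$. So it suffices to show that $(r*U)(t)=\int r/\mu_v+O(e^{-ct})$ for any $r$ on $[0,\infty)$ with $|r(y)|\le Ce^{-y/4}$. The function $V(y)=\int_y^\infty v$ on $[0,\infty)$ satisfies $V*U=1$ and $\int V=\mu_v\ge c$. Subtracting a multiple of $V$, we may assume that $\int r=0$.

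Denote Laplace transforms by a tilde. For a small $c_1\le1/8$, we claim that
$$|1-\tilde v(z)|\ge c\min\{|z|,1\}\qquad(\operatorname{Re}z\ge-c_1).$$
In a small fixed disc about zero, this follows from $1-\tilde v(z)=\mu_vz+O(|z|^2)$. Outside the disc, if $|\operatorname{Re}z|\le c_1$, use (2) and $\tilde v(z)=\tilde v(i\operatorname{Im}z)+O(c_1)$. If $\operatorname{Re}z\ge c_1$, use $|\tilde v(z)|\le\tilde v(c_1)\le1-c$.

Since $\tilde r(0)=0$, the transform $\tilde r/(1-\tilde v)$ of $r*U$ extends analytically to this half-plane. It is bounded for $|z|\le1$, and is $O(|\tilde r(z)|)$ elsewhere. By Plancherel's theorem, its $L^2$ norms on vertical lines are at most $C$. The Paley–Wiener theorem gives $\|e^{c_1t}(r*U)(t)\|_2\le C$. The pointwise bound follows from $r*U=r+v*(r*U)$ and the Cauchy–Schwarz inequality. ∎

### 2.3 Probabilistic Lemmas

We reweight and rescale the inputs so that $\nu$ players fill both bins on average. For $s>0$, let
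$$m(s)=\frac{1-e^{-s}}s,\qquad u(y)=\frac{e^{-y}}{1-e^{-s}}\quad(0\le y\le s).$$
Denote by $\mu\le 1$ and $\sigma^2$ the mean and variance of $u$. Then $(\log m)'=-\mu/s$ and $(\log m)''=\sigma^2/s^2$. Hence $\nu=2s\delta/\mu$ increases with $s$ from $4\delta$ to infinity, and $d\log\nu/d\log s=\sigma^2/\mu$. Denote the inverse function by $s_\nu$. To work *at $\nu$* is to take $s=s_\nu$ and $\Delta=s\delta=\nu\mu/2$.

Call a real $\nu$ *admissible* if it exceeds a large constant and $\delta\le\frac12(\gamma+\frac14)\nu$. At admissible $\nu$, we have $s\ge c$. Consequently, $u(y)\le Ce^{-y}$, both $\mu$ and $\sigma$ lie in $[c,C]$, and
$$c\le\frac{d\log\nu}{d\log s}\le C.\tag{4}$$

For a rule $f$, let $u_0(y)=\frac12(1+f(y/s))u(y)$ and $u_1=u-u_0$. The *bias* of $f$ at $\nu$ is
$$b_\nu=\int y\,(u_0-u_1)\,dy=\frac{s^2\beta(s)}{1-e^{-s}},\qquad\text{where }\beta(s)=\int_0^1xf(x)e^{-sx}dx .$$
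Say that $f$ is *regular* at $\nu$ if $\nu$ is admissible and $|b_\nu|\le\mu/2$. In that case $\int yu_j\ge\mu/4$, so $\int u_j\ge c$ for $j=0,1$ by the Cauchy–Schwarz inequality.

Let $(T_0,T_1)$ be the loads produced by $n$ independent players, each of whom drops $y$ into bin $j$ with density $u_j(y)$. For $t\in\mathbb R^2$, set
$$G_{f,n}(t)=\mathbf E[\psi(t_0-T_0)\psi(t_1-T_1)],\qquad g_f(n)=G_{f,n}(\Delta,\Delta).$$
At every $\nu$, the change of measure gives
$$W_f(n,\delta)=m(s)^ne^{2\Delta}g_f(n),\qquad\text{so that}\qquad R_f(n)=g_f(n)/g_0(n).\tag{5}$$
For $\xi\in\mathbb R^2$, the characteristic function of one player's contribution is $\varphi(\xi)=\varphi_0+\varphi_1$, where $\varphi_j=\int e^{i\xi_jy}u_j(y)dy$. Set
$$\chi_t(\xi)=\frac{e^{-i\xi\cdot t}}{4\pi^2(1-i\xi_0)(1-i\xi_1)} .$$

**Lemma 3.** *Assume that $f$ is regular at $\nu$, and $\nu/3\le n\le2\nu$. Then $|\varphi(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le1$, and the covariance matrix of one player's contribution has eigenvalues in $[c,C]$. Uniformly in $t$,*
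$$G_{f,n}(t)=\int_{|\xi|\le1}\varphi^n\chi_t\,d\xi+O(e^{-c\nu}),\tag{6}$$
*and $G_{f,n}(t)$ is within $O(\nu^{-3/2})$ of the Gaussian density with the mean and covariance of $(T_0,T_1)$. In particular, $G_{f,n}\le C/\nu$, and $g_0(n)\ge c/n$ at $\nu=n$.*

*Proof.* Applying (2) to the normalized $u_j$ gives $|\varphi_0|+|\varphi_1|\le1-c\min\{|\xi|^2,1\}$. This proves the bound on $\varphi$ and, on expanding at zero, the lower bound on the eigenvalues. The upper bound follows from $u(y)\le Ce^{-y}$.

The event that some bin is empty contributes $O(e^{-c\nu})$ to $G_{f,n}$. The remaining part is continuous, and its Fourier transform is
$$\frac{\varphi^n-\varphi_0^n-\varphi_1^n}{(1-i\xi_0)(1-i\xi_1)} .$$
The numerator has modulus at most $n^2|\varphi_0\varphi_1|(|\varphi_0|+|\varphi_1|)^{n-2}$. Moreover, $\int|\varphi_j|/|1-i\xi_j|\,d\xi_j\le C$ by the Plancherel and Cauchy–Schwarz inequalities. So Fourier inversion applies, and the region $|\xi|>1$ contributes $O(e^{-c\nu})$. The terms $\varphi_j^n$ on $|\xi|\le1$ contribute the same amount. This proves (6).

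Let $\varphi_G$ be the Gaussian characteristic function with the same mean and covariance as $\varphi$. For $|\xi|\le1$, we have $|\varphi^n-\varphi_G^n|\le Cn|\xi|^3e^{-cn|\xi|^2}$ and $\chi_t=e^{-i\xi\cdot t}/4\pi^2+O(|\xi|)$. Integrating these errors gives $O(\nu^{-3/2})$. ∎

**Lemma 4.** *Assume that $N\ge C$, $\delta\le\gamma N$ and $R_f(N)\ge1$. Then $f$ is regular at every $\nu$ with $|\nu-N|\le cN$.*

*Proof.* Work at $N$. If $|b_N|>\mu/4$, then some $T_j$ has mean at least $5\Delta/4$. A Chernoff bound gives $g_f(N)\le\mathbf{Pr}(T_j\le\Delta)\le e^{-cN}<g_0(N)$, a contradiction.

The ratio $b_\nu/\mu$ is the average of $f$ under the density on $[0,1]$ proportional to $xe^{-sx}$. Its derivative with respect to $\log s$ has modulus at most $2\int y^2u/\mu\le C$. Now use (4). ∎

## 3 Uniform Algorithms

### 3.1 Unknown Capacity

In this subsection only, the independent inputs have an arbitrary common distribution on $[0,\infty)$, and rules are defined on $[0,\infty)$.

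**Theorem 1.** *For $0<q<1$ and $\theta>0$, the quantity*
$$\sum_{n\ge0}q^n\int_0^\infty2\theta e^{-2\theta\delta}\,W_f(n,\delta)\,d\delta$$
*is maximized precisely by the rules that vanish at almost every positive input.*

*Proof.* The integral equals $\mathbf E\,e^{-\theta(S_0+S_1)-\theta|S_0-S_1|}$. For a random input $x$, set $A(\xi)=\mathbf E[e^{-\theta x}\cos\xi x]$ and $B(\xi)=\mathbf E[f(x)e^{-\theta x}\sin\xi x]$. Since $e^{-\theta|t|}$ is the Fourier transform of a Cauchy density, the quantity in the theorem equals
$$\int_{\mathbb R}\frac{\theta}{\pi(\theta^2+\xi^2)}\operatorname{Re}\sum_{n\ge0}q^n(A+iB)^n\,d\xi=\int_{\mathbb R}\frac{\theta}{\pi(\theta^2+\xi^2)}\cdot\frac{1-qA}{(1-qA)^2+q^2B^2}\,d\xi .$$
The function $A$ does not depend on $f$, so the maximum is attained exactly when $B\equiv0$. A finite signed measure on $(0,\infty)$ is determined by its sine transform, and the claim follows. ∎

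### 3.2 An Averaging Inequality

We return to uniform inputs. With a known capacity, we may average only over $n$. The next result shows that a biased rule must lose to the coin somewhere near $\nu$.

**Proposition 2.** *For each admissible $\nu$, there is a probability distribution $\omega_\nu$ on the nonnegative integers such that*
$$\omega_\nu(\{n:|n-\nu|>r\})\le Ce^{-cr^2/\nu}\qquad(0\le r\le\nu),\tag{7}$$
*and such that every rule $f$ regular at $\nu$ satisfies*
$$\min\{\nu b_\nu^2,1\}\le C\sum_n\omega_\nu(n)\,(1-R_f(n))_++Ce^{-c\nu}.\tag{8}$$

*Proof.* Work at $\nu$. For $j=0,1$, define
$$a_{j,k}=\int_{[0,\Delta]}e^tu_j^{*k}(dt),\qquad Z_j(\lambda)=\sum_{k\ge0}\frac{a_{j,k}\lambda^k}{k!},\qquad I_j(\alpha)=\int_1^\infty Z_j(\lambda)e^{-\alpha\lambda}\frac{d\lambda}\lambda .$$
Summing over the set of players that choose bin $0$ gives
$$Z_0(\lambda)Z_1(\lambda)=e^{2\Delta}\sum_ng_f(n)\frac{\lambda^n}{n!}.\tag{9}$$
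For $|w|\le1/2$, set
$$M_j(w)=\int e^{wy}u_j(y)dy,\qquad J(w)=\int_1^\Delta e^{(1-w)t}\frac{dt}t .$$
By regularity, $M_j$, $M_j'$ and $M_j''$ lie in $[c,C]$. Also, $J(w)\ge ce^{(1-w)\Delta}/\Delta$. If $t$ has density proportional to the integrand of $J$, then $x=\Delta-t$ has density at most $C(1+x)e^{-x/2}$. Hence
$$(\log J)'=-\Delta+O(1),\qquad(\log J)''=O(1).\tag{10}$$

We first show that the following quantity hardly depends on the rule:
$$I_j(M_j(w))=J(w)\,(1+O(e^{-c\nu})).\tag{11}$$
Apply Lemma 2 to $v(y)=e^{wy}u_j(y)/M_j(w)$. It gives
$$\sum_{k\ge1}\frac{a_{j,k}}{kM_j(w)^k}=\int_0^\Delta e^{(1-w)t}\sum_{k\ge1}\frac{v^{*k}(t)}k\,dt=J(w)(1+O(e^{-c\nu})),\tag{12}$$
where $t\le1$ contributes $O(1)$ because $U([0,1])\le e(\psi*U)(1)$. The left side of (12) equals $\int_0^\infty(Z_j(\lambda)-1)e^{-M_j(w)\lambda}d\lambda/\lambda$. It differs from $I_j(M_j(w))$ by at most $C+Z_j(1)$. Since $a_{j,k}\le(C\Delta)^k/k!$, this difference is at most $e^{C\sqrt\nu}$, and (11) follows.

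For the coin, drop the index $j$, and write $M(w)=\int e^{wy}u(y)dy$. Draw $\lambda\ge1$ with density
$$\frac{Z(\lambda)e^{-\lambda/2}}{\lambda\, I(1/2)} .$$
Given $\lambda$, draw $K_0$ and $K_1$ independently, each equal to $k$ with probability $a_k\lambda^k/(k!\,Z(\lambda))$. Let $\omega_\nu$ be the distribution of $K_0+K_1$.

For $k\ge1$, we have $\mathbf{Pr}(K_j=k)\le2^ka_k/(kI(1/2))$, while $\mathbf{Pr}(K_j=0)\le C/I(1/2)$. By (10)–(12),
$$\mathbf E\,M(w)^{-K_j}\le CJ(w)/J(0)\le Ce^{-w\Delta}.$$
Since $\log M(w)=\mu w+O(w^2)$ and $\Delta=\nu\mu/2$, it follows that $\mathbf E\,e^{\theta(K_j-\nu/2)}\le Ce^{C\nu\theta^2}$ for $|\theta|\le c$. A Chernoff bound and a union bound give (7).

By (9), $\mathbf E[R_f(K_0+K_1)\mid\lambda]=Z_0Z_1/Z^2$. For any positive $\alpha_0,\alpha_1$ with sum one, the Jensen and Cauchy–Schwarz inequalities give
$$\sum_n\omega_\nu(n)\sqrt{R_f(n)}\le\frac1{I(1/2)}\int_1^\infty\sqrt{Z_0Z_1}\,e^{-\lambda/2}\frac{d\lambda}\lambda\le\frac{\sqrt{I_0(\alpha_0)I_1(\alpha_1)}}{I(1/2)} .$$
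Take $\alpha_0=M_0(0)-\varepsilon b_\nu$ and $\alpha_1=M_1(0)+\varepsilon b_\nu$, for a small constant $\varepsilon$. Define $w_j=O(\varepsilon |b_\nu|)$ by $M_j(w_j)=\alpha_j$. Since $M_0'(0)-M_1'(0)=b_\nu$,
$$w_0+w_1=\frac{\varepsilon b_\nu^2}{M_0'(0)M_1'(0)}+O(\varepsilon^2b_\nu^2)\ge cb_\nu^2 .$$
By (10), $\sqrt{J(w_0)J(w_1)}\le J(0)e^{-c\nu b_\nu^2}$. Using (11), we obtain
$$\sum_n\omega_\nu(n)\sqrt{R_f(n)}\le e^{-c\nu b_\nu^2}+Ce^{-c\nu}.$$
Since $\sqrt R\ge1-(1-R)_+$, this implies (8). ∎

### 3.3 Known Capacity

**Theorem 2.** *Fix any $\delta>0$. Assume that the rule $f$ is not almost everywhere zero on $[0,\min\{1,\delta\}]$. Then $W_f(n,\delta)<W_0(n,\delta)$ for infinitely many $n$.*

*Proof.* In this proof, constants may depend on $f$ and $\delta$. An input above $\delta$ always causes an overflow, so we may take $f=0$ on such inputs. Assume, by way of contradiction, that $R_f(n)\ge1$ for all large $n$.

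By Lemma 4, $f$ is regular at all large $\nu$. Then (7) and (8) give $b_\nu=O(e^{-c\nu})$. Since $\nu\ge2s\delta$, we have $\beta(s)=O(e^{-cs})$. By Lemma 1, $f$ vanishes almost everywhere near zero. Let $[0,a]$ be the largest initial interval on which it does so. Thus $0<a<\min\{1,\delta\}$.

Let $F_k(t)$ be the probability that $k$ uniform inputs have sum at most $t$. For $\lambda\ge0$, set $Y(\lambda,t)=\sum_kF_k(t)\lambda^k/k!$. This vanishes for $t<0$. For $t\geq 0$, it is at most $e^{2\sqrt{\lambda t}}$, because $F_k(t)\le t^k/k!$. As in (9),
$$\sum_nW_f(n,\delta)\frac{(2\lambda)^n}{n!}=Y_+Y_-,\qquad\text{where }Y_\pm=\sum_{j\ge0}\frac{(\pm\lambda)^j}{j!}\int Y(\lambda,\delta-x)f^{*j}(dx).$$
Only terms with $ja<\delta$ occur. Split $Y_\pm=Y_{\rm ev}\pm Y_{\rm odd}$ according to the parity of $j$. Write $\lesssim$ for an inequality up to a factor $C(1+\lambda)^C$. Our assumption implies that
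$$Y_{\rm odd}^2\lesssim|Y_{\rm ev}^2-Y(\lambda,\delta)^2|+1 .$$

Let $D(\lambda)=\int f(x)Y(\lambda,\delta-x)dx$. We claim that
$$|D(\lambda)|\lesssim e^{2\sqrt{\lambda t_0}}\qquad\text{for some }0\le t_0<\delta-a.\tag{13}$$
Since $D$ is bounded on $[0,1]$, consider $\lambda\ge1$. If $2a\ge\delta$, then $Y_{\rm ev}=Y(\lambda,\delta)$ and $Y_{\rm odd}=\lambda D$, so $t_0=0$ works. Otherwise,
$$|Y_{\rm ev}-Y(\lambda,\delta)|+|Y_{\rm odd}-\lambda D|\lesssim e^{2\sqrt{\lambda(\delta-2a)}}.$$
Then (13) holds with $\sqrt{t_0}=\frac12(\sqrt\delta+\sqrt{\delta-2a})$, and $t_0<\delta-a$ by strict concavity.

Fix $t_1\in(t_0,\delta-a)$, write $m=m(s)$, and let $s\to\infty$. We have $2\sqrt{\lambda t_0}\le(t_0/t_1)\lambda m+t_1/m$ and $1/m=s+o(1)$. So (13) gives
$$m\int_0^\infty e^{-\lambda m}D(\lambda)d\lambda=O(s^Ce^{t_1s}).$$
On the other hand, $\sum_kF_k(t)m^{-k}=e^{st}(\psi*U)(st)$, where $U=\sum_ku^{*k}$. By (3), the same expression equals
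$$\int f(x)\sum_kF_k(\delta-x)m^{-k}dx=\frac{e^{s\delta}}\mu\int_0^1f(x)e^{-sx}dx+O(e^{(1-c)(\delta-a)s}).$$
Therefore $\int_0^1f(x)e^{-sx}dx=O(e^{-\alpha s})$ for some $\alpha>a$. By Lemma 1, this contradicts the choice of $a$. ∎

## 4 Non-uniform Algorithms

### 4.1 The Threshold

Work at $N$. Set $\kappa=\sigma/\mu$ and $\mu_2=\int y^2u(y)dy$. Define $\theta$ and $\rho_*$ by
$$\int_0^\theta yu(y)dy=\frac\mu2,\qquad\rho_*=\frac1{\sigma\sqrt{\mu_2}}\int y\,|y-\theta|\,u(y)dy .$$
These quantities depend only on $\delta/N$.

**Theorem 3.** *Fix $\tau\ge0$. As $N\to\infty$, uniformly over $0<\delta\le\gamma N$,*
$$1+\mathsf{Adv}(N,\tau\kappa\sqrt N,\delta)=\max_{0\le\rho\le\rho_*}\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{\rho^2\tau^2}{2(1-\rho^2)}\Big)+o(1).$$
*The advantage stays bounded away from zero if $\tau<1$, and tends to zero if $\tau\ge1$.*

*Proof.* It suffices to consider rules with $R_f(N)\ge1$, and these are regular at $N$ by Lemma 4. For any regular $f$, write $b=b_N$ and $b'=\int y^2(u_0-u_1)dy$. One player's contribution to $(T_0+T_1,T_0-T_1)$ has mean $(\mu,b)$, variances $\sigma^2$ and $\mu_2-b^2$, and correlation
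$$\rho=\frac{b'-\mu b}{\sigma\sqrt{\mu_2-b^2}} .$$
By Lemma 3, $1-\rho^2\ge c$. For $n$ players, the target point $(N\mu,0)$ has standardized coordinates
$$x_n=\frac{N-n}{\kappa\sqrt n},\qquad y_n=-\frac{b\sqrt n}{\sqrt{\mu_2-b^2}} .$$
Dividing the Gaussian approximations for $f$ and for the coin gives, uniformly over regular rules and over $n$ in the window,
$$R_f(n)=\sqrt{\frac{\mu_2}{(\mu_2-b^2)(1-\rho^2)}}\,\exp\Big(-\frac{(y_n-\rho x_n)^2}{2(1-\rho^2)}\Big)+o(1).$$

Since $x_N=0$, the condition $R_f(N)\ge1$ forces $b=O(N^{-1/2})$. Thus $y_n=y_N+o(1)$ in the window, and at one of its ends $|y_n-\rho x_n|\ge|\rho|\tau-o(1)$. Moreover, $\theta\le C$ and $|b'-\theta b|\le\int y|y-\theta|u(y)dy$, so $|\rho|\le\rho_*+o(1)$. This proves the upper bound.

For the lower bound, take $f(x)=t\operatorname{sign}(sx-\theta)$ with $0\le t\le1$. This rule has $b=0$ and $\rho=t\rho_*$.

Finally, $\rho_*\ge c$ because $u$ is bounded. As a function of $1-\rho^2$, the expression being maximized increases up to $\tau^2$ and decreases afterwards. It equals one at $\rho=0$, and the last assertion follows. ∎

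If $\delta=o(N)$, then $u$ tends to the exponential density. In the limit, $\kappa=1$, $(1+\theta)e^{-\theta}=1/2$, and $\rho_*^2=\theta^4/(2(1+\theta)^2)\approx0.553$. The limiting ratio is about $1.496$ at $\tau=0$, and it equals $e^{(\tau^2-1)/2}/\tau$ for $0.67\le\tau\le1$.

### 4.2 Beyond the Threshold

For the rest of the paper, write $\eta=L/N$ and $z=L/\sqrt N$, so that $z^2=N\eta^2$.

**Theorem 4.** *There are constants $c,C>0$ with the following property. Assume that $\delta\le\gamma N$, that $C\sqrt N\le L\le cN$, and that $R_f(n)\ge1$ whenever $|n-N|\le L$. Then, for all these $n$,*
$$R_f(n)\le1+(L/N)^{cL^2/N}.$$
*In particular, $\mathsf{Adv}(N,L,\delta)\le(L/N)^{cL^2/N}$.*

By Proposition 2, bias inside the window must be paid for by losses outside it. These losses are at most quadratic in the bias, so the bias must grow rapidly outside the window. Being a bounded analytic function, it can do so only if it is very small inside.

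*Proof.* Let $S=s_N$. By Lemma 4 and (4), there is a constant $c_0\le1/2$ such that, for $|\nu-N|\le c_0N$, the rule $f$ is regular at $\nu$ and
$$|s_\nu/S-1|\le C|\nu-N|/N\le1/2 .$$
Assume that $\eta\le c_0$. By (4), there is also a constant $c_1\le1/16$ such that each $S(1+w)$ with real $|w|\le c_1\eta$ equals $s_\nu$ for some $\nu$ with $|\nu-N|\le L/2$. Set
$$h(w)=S^2\beta(S(1+w)),\qquad H=\max_{[-c_1\eta,\,c_1\eta]}|h|,\qquad d=\lfloor\varepsilon z^2\rfloor,\qquad X=N(H+\eta^d)^2 .$$
Here $\varepsilon$ is a small constant fixed below, and $z$ is large enough that $d\ge4$. The constants in (14)–(16) do not depend on $\varepsilon$. Since $\eta^{2d}\ge e^{-\varepsilon N}$, each error term $O(e^{-cN})$ below is at most $N\eta^{2d}\le X$.

*Growth of the bias.* The function $h$ is entire, and $|h(w)|\le4$ for $\operatorname{Re}w\ge-1/2$. By Cauchy's estimates, its Taylor polynomial $P$ of degree $d-1$ satisfies $|h(w)-P(w)|\le(16|w|)^d$ for $|w|\le1/4$. So $|P|\le H+\eta^d$ on $[-c_1\eta,c_1\eta]$. Using (1) for $|w|\le1/4$, and $4\le(16|w|)^d$ otherwise, we obtain
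$$N|h(w)|^2\le C^d(1+|w|/\eta)^{2d}X\qquad(\operatorname{Re}w\ge-1/2).\tag{14}$$

*The bias bounds the gains and losses.* Let $r=|n-N|\le c_0N$, and work at $\nu=n$. Set $F(t)=\int e^{ity}(u_0-u_1)dy$. Then $|F'(t)|\le C|h(w)|$ for $w=(s_n/S)(1-it)-1$. Here $\operatorname{Re}w\ge-1/2$ and $|w|\le C(r/N+|t|)$. Since $(1+x)^{2d}\le2^de^{dx^2}$, inequality (14) gives
$$N|F'(t)|^2\le C^dX\exp(\varepsilon r^2/N+\varepsilon Nt^2).$$
The characteristic functions $\varphi$ of the rules $\pm f$ are $A\pm B$, where $A$ is that of the coin and $B=\frac12(F(\xi_0)-F(\xi_1))$. For $|\xi|\le1$, the segment between $A-B$ and $A+B$ lies in the disc of radius $e^{-c|\xi|^2}$. By Taylor's theorem,
$$\Big|\frac{(A+B)^n+(A-B)^n}2-A^n\Big|\le n^2e^{-cn|\xi|^2}|\xi|^2\max_{|t|\le|\xi|}|F'(t)|^2 .$$
Recall that $g_f=g_{-f}$. Integrate this bound in (6), using $\int|\xi|^2e^{-cN|\xi|^2}d\xi\le C/N^2$, and divide by $g_0(n)\ge c/N$. For small $\varepsilon$, the result is
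$$|R_f(n)-1|\le C^dX\,e^{\varepsilon(n-N)^2/N}\qquad(|n-N|\le c_0N).\tag{15}$$

*The losses bound the bias.* Choose $w$ attaining $H$, and the corresponding $\nu$. Then $|b_\nu|\ge cH$. Only integers with $|n-N|>L$ contribute to the sum in (8), and they satisfy $|n-\nu|\ge|n-N|/2$. By (7), the right side of (8) is less than one for large $z$, so it bounds $\nu b_\nu^2$.

The integers with $|n-N|>c_0N$ contribute $O(e^{-cN})$. For the others, use (15) together with the following consequence of (7) for small $\varepsilon$:
$$\sum_{L/2<|n-\nu|\le\nu}\omega_\nu(n)\,e^{4\varepsilon(n-\nu)^2/N}\le Ce^{-cz^2}.$$
It follows that
$$NH^2\le C^de^{-cz^2}X+N\eta^{2d}.\tag{16}$$
Fix $\varepsilon$ so small, and then take $z$ so large, that $C^de^{-cz^2}\le1/4$. Then $X\le2NH^2+2N\eta^{2d}\le X/2+4N\eta^{2d}$, so $X\le8N\eta^{2d}$.

Finally, $N=z^2/\eta^2\le C^d/\eta^2$. For $|n-N|\le L$ and small $\eta$, inequality (15) now gives
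$$R_f(n)-1\le C^d\eta^{2d-2}\le\eta^d\le\eta^{\varepsilon z^2/2}.\qquad∎$$

### 4.3 A Matching Algorithm

**Theorem 5.** *Fix $p\ge1$. There are constants $c,C>0$, depending on $\gamma$ and $p$, such that*
$$\mathsf{Adv}(N,L,\delta)\ge(L/N)^{CL^2/N}$$
*whenever $\sqrt N\le L\le cN$ and $\delta\le\min\{\gamma N,(N/L)^p\}$.*

*Proof.* Work at $N$. Note that $N\ge\eta^{-2}$ is large, and that $s=\Delta/\delta\ge cN\eta^p$. Consider any $n$ with $|n-N|\le L$, and write $G=G_{0,n-2}$. For a finite signed measure $k$ on $\mathbb R$, with total variation $\|k\|$, define
$$Q(k)=\iint\big[G(\Delta-y-y',\Delta)-G(\Delta-y,\Delta-y')\big]\,k(dy)\,k(dy').$$
If a rule has $u_0-u_1=\varepsilon k$, then $g_f(n)$ is an even polynomial in $\varepsilon$. Expanding player by player, the coefficient of $\varepsilon^2$ is $\frac12\binom n2Q(k)$, and that of $\varepsilon^j$ has modulus at most $(n\|k\|)^j$. Hence, if $n\varepsilon\|k\|\le1/2$,
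$$g_f(n)-g_0(n)\ge\frac{\varepsilon^2}2\binom n2Q(k)-2(n\varepsilon\|k\|)^4.\tag{17}$$
We seek a single $k$ that makes $Q(k)$ positive for every $n$ in the window.

*A perturbation with negative inputs.* We first show that
$$G(\Delta,\Delta)\ge\frac cNe^{-Cz^2},\qquad G(\Delta\pm a,\,t_1)\le\frac CNe^{-ca^2/N}\quad(4L\le a\le N,\ t_1\in\mathbb R).\tag{18}$$
The function $\Phi(s)=(n-2)\log m(s)+2s\delta$ is stationary at $s_{n-2}$, and $\Phi''(s)\le CN/s^2$. By (4), $\Phi(s_N)-\Phi(s_{n-2})\le Cz^2$. Compare (5) for $n-2$ players at $\nu=N$ and at $\nu=n-2$. Lemma 3 then gives the first bound.

For the second bound, let $t_0=\Delta\pm a$. The event $t_0-T_0\ge a/4$ contributes $e^{-a/4}G(t_0-a/4,t_1)\le Ce^{-a/4}/N$. On the event $0\le t_0-T_0<a/4$, we have $|T_0-\mathbf ET_0|\ge a/2$, since $|\mathbf ET_0-\Delta|\le L$. Split the players into two nearly equal groups. The load of one group in bin $0$ then deviates from its mean by at least $a/4$. By a Chernoff bound, this has probability $O(e^{-ca^2/N})$. Condition on that group and apply the bound $C/N$ of Lemma 3 to the other. This proves (18).

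Take $a=C_1L$, and let $k_*$ have mass $1/2$ at each of $a$ and $-a$. If the constant $C_1$ is large and $\eta$ is small, then (18) gives
$$Q(k_*)\ge\tfrac12G(\Delta,\Delta)-\max_{y,y'\in\{a,-a\}}G(\Delta-y,\Delta-y')\ge2q,\qquad\text{where }q=e^{-Cz^2}/N .$$

*Imitating it with feasible inputs.* Set $d=\lceil C_2z^2\rceil$ for a large constant $C_2$, and $\ell=\min\{d,s\}$. For small $\eta$, we have $c\le\ell\le a$. Let $e_j(y)=\sqrt{(2j+1)/\ell}\,P_j(2y/\ell-1)$, where $P_j$ is the Legendre polynomial. These functions are orthonormal on $[0,\ell]$. Define the signed density
$$k(y)=\sum_{j<d}\frac{e_j(a)+e_j(-a)}2\,e_j(y)\qquad(0\le y\le\ell),$$
and set $k=0$ elsewhere. Then $k$ and $k_*$ have the same moments of order less than $d$.

Since $|P_j|\le1$ on $[-1,1]$, inequality (1) gives $|k|\le d^2(7a/\ell)^d/\ell$. Thus
$$|k|\le\Lambda/\ell,\qquad\|k\|\le\Lambda,\qquad\text{where }\Lambda=(28a/\ell)^d\le\eta^{-Cz^2}.$$
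The last bound holds because $a/\ell\le C\eta^{-p}$; its constant depends on $C_1$ and $C_2$. By Taylor's theorem, the transform $\hat k(t)=\int e^{ity}k(dy)$ satisfies
$$|\hat k(t)-\cos at|\le(\Lambda\ell^d+a^d)\frac{|t|^d}{d!}\le\Big(\frac{80a|t|}d\Big)^d .$$
By (6), with $\varphi$ the characteristic function for the coin,
$$Q(k)=\int_{|\xi|\le1}\varphi^{n-2}\chi_{(\Delta,\Delta)}\,\hat k(\xi_0)\big(\hat k(\xi_0)-\hat k(\xi_1)\big)d\xi+O(\|k\|^2e^{-cN}).$$
The same formula holds for $k_*$, whose transform is $\cos at$. Since $\int|\xi|^je^{-cN|\xi|^2}d\xi\le(C/N)(Cj/N)^{j/2}$ for $j\geq 1$,
$$|Q(k)-Q(k_*)|\le\frac CN\Big[\Big(\frac{Ca}{\sqrt{dN}}\Big)^d+\Big(\frac{Ca}{\sqrt{dN}}\Big)^{2d}\Big]+C\Lambda^2e^{-cN}.$$
The constants here do not depend on $C_2$, and $a/\sqrt{dN}\le C_1/\sqrt{C_2}$. So the first term is at most $q/2$ for large $C_2$. The second term is then at most $q/2$ for small $\eta$, because $\log\Lambda\le CN\eta^2\log(1/\eta)$. Hence $Q(k)\ge q$ throughout the window.

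*The rule.* Set
$$\varepsilon=\frac{c\sqrt q\,e^{-\ell}}{N\Lambda^2},\qquad f(x)=\frac{\varepsilon\,k(sx)}{u(sx)},$$
with $c$ small. This is a rule, since $u\ge e^{-\ell}$ on $[0,\ell]$, and it does not depend on $n$. By (17) and $g_0(n)\le1$,
$$R_f(n)-1\ge\frac{n^2\varepsilon^2q}{16}\ge c\,q^2e^{-2\ell}\Lambda^{-4}\ge\eta^{Cz^2},$$
where the last step uses $\ell\le d$ and $1/N=\eta^2/z^2\ge\eta^{Cz^2}$. ∎

Theorems 4 and 5 together determine the price of uniformity for bins of any given size.

**Corollary 1.** *For every fixed $\delta>0$, with constants depending only on $\delta$,*
$$\mathsf{Adv}(N,L,\delta)=(L/N)^{\Theta(L^2/N)}\qquad\text{for }C\sqrt N\le L\le cN .$$
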